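# ON THE RESOLVENT CONDITION FOR JOINTLY CONVEX MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this paper, we ask how much of the usual Lipschitz condition on the resolvents of $\partial\phi(\cdot,x)$ follows from convexity alone. Let $\phi$ be proper, lower semicontinuous and jointly convex on $\mathbb R^m\times\mathbb R^n$. We measure the change of the resolvent, uniformly on a bounded set, when $x$ moves by at most $h$. At almost every interior parameter $x$, this change is $o(h^{2/3})$ if $m=1$ and $o(\sqrt{h/\log(1/h)})$ if $m=2$. Neither rate can be improved. If $m\ge3$, the classical bound $O(\sqrt h)$ can be attained at every point of a cube and at all small scales. For projections onto a moving set with closed convex graph, the same three laws hold one dimension higher.

*2020 Mathematics Subject Classification:* 49J40, 49K40, 47H05, 26B25.

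*Key words and phrases:* mixed variational inequality, resolvent operator, jointly convex function, modulus of continuity, Sard's theorem.

## 1. Introduction

When the nonlinear term of a mixed variational inequality depends on the unknown, resolvent methods usually assume that

$$\|J_\rho^{\partial\phi(\cdot,x)}(z)-J_\rho^{\partial\phi(\cdot,x')}(z)\|\le\mu\|x-x'\|\quad\text{for all }z. \tag{1.1}$$

This is condition (3.1) of Zhao, Liu and Kang [16]; see also [6] and, for projections, [10]. In [16] the problem is introduced for a convex function $\phi$ on $H\times H$, and (1.1) is later imposed as a separate hypothesis. We ask how much of (1.1) joint convexity already provides.

Estimates with exponent $1/2$, on bounded sets of points $z$, are classical [2], [5], [13]. Lipschitz estimates are known under further structure, such as polyhedrality or constraint qualifications [9], [14]. For one fixed $z$, Alexandrov's theorem and Lemma 2.1 below give a Lipschitz estimate at almost every $x$. But the exceptional set depends on $z$, whereas the point of (1.1) is its uniformity in $z$. Under convexity alone, we know of no earlier uniform estimate beyond the exponent $1/2$.

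We answer the question for proper, lower semicontinuous, jointly convex $\phi$ on $\mathbb R^m\times\mathbb R^n$ and bounded sets of points $z$. The table bounds the left side of (1.1) for $\|x'-x\|\le h$, at almost every interior $x$. It does not depend on $n$, and so it covers the case $n=m$ of [16].

| $m$ | general $\phi$ | projections onto a set with convex graph |
|---|---|---|
| $1$ | $o(h^{2/3})$ | $O(h)$ |
| $2$ | $o(\sqrt{h/\log(1/h)})$ | $o(h^{2/3})$ |
| $3$ | $O(\sqrt h)$ | $o(\sqrt{h/\log(1/h)})$ |
| $\ge4$ | $O(\sqrt h)$ | $O(\sqrt h)$ |

The bounds are proved in Section 3, and Section 4 shows that they are optimal. For a scalar parameter and $\phi$ Lipschitz in it, Theorem 4.1 also gives a two-sided estimate at a single scale, valid for every bounded subset of a Hilbert space.

The thresholds come from Sard's theorem at critical smoothness [3], [4], [12], [15]. The sharp moduli of continuity in its metric form were found by Altaf and Csörnyei [1], and a link between convex surfaces and critical values appears in Pavlica and Zajíček [11]. The new points here are the two-sided reduction of (1.1) to a packing problem and the almost everywhere bound in the plane. The latter cannot be obtained by summing estimates at single scales, and we use orthogonality between scales to prove it.

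## 2. Preliminaries

Let $H\ne\{0\}$ be a real Hilbert space, and let $\phi:H\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and jointly convex. Let $\Omega$ be the interior of $\{x:\phi(\cdot,x)\not\equiv+\infty\}$. We write $|E|$ for Lebesgue outer measure. Given $A:H\to H$, $b\in H$ and $x\in\Omega$, consider the following problem.

Find $y\in H$ with $\phi(y,x)<\infty$ such that

$$\langle Ay-b,v-y\rangle\ge\phi(y,x)-\phi(v,x),\qquad v\in H. \tag{2.1}$$

If $H=\mathbb R^n$ and we also require $y=x$, this is the single-valued case of the problem in [16], with $g=I$.

If $\phi$ is the indicator function of the graph of a set-valued mapping $K$, then (2.1) is a variational inequality on the moving set $K(x)$. We call this the *projection case*.

DEFINITION 2.1. Fix $\rho>0$ and put $J_x=(I+\rho\,\partial\phi(\cdot,x))^{-1}$. Thus $J_x$ is nonexpansive, and $J_xz$ is the unique minimizer in

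$$\psi(x,z)=\min_y\{\rho\phi(y,x)+\tfrac12\|y-z\|^2\}.$$

For nonempty bounded $Z\subset H$, $x\in\Omega$ and small $h>0$, the *resolvent modulus* is

$$\Delta_Z(x,h)=\sup\{\|J_{x'}z-J_xz\|:z\in Z,\ \|x'-x\|\le h\}.$$

We also put $\omega_1(h)=h^{2/3}$ and $\omega_2(h)=\sqrt{h/\log(1/h)}$.

The function $\psi$ is finite and convex on $\Omega\times H$, and $\psi(x,\cdot)-\frac12\|\cdot\|^2$ is concave. On the product of a simplex in $\Omega$ with a bounded set, $\psi$ is bounded above by convexity, and bounded below because $\phi$ has a continuous affine minorant. Hence $\psi$ is Lipschitz on products of compact subsets of $\Omega$ with bounded sets.

REMARK 2.1. Boundedness of $Z$ is needed. For the convex function $\phi(y,x)=y^2/x$, $x>0$, we have $J_xz=xz/(x+2\rho)$. So $\sup_{z\in\mathbb R}|J_xz-J_{x'}z|=\infty$ whenever $x\neq x'$.

DEFINITION 2.2. A finite sequence $z_1,\dots,z_N$ is an *$\varepsilon$-chain* if

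$$\|z_a-z_{a'}\|\ge\varepsilon\sqrt{|a-a'|}\quad\text{for all }a,a'.$$

The largest length of an $\varepsilon$-chain in $Z$ is denoted by $\nu_Z(\varepsilon)$.

LEMMA 2.1. *Put $\sigma(x,k,z)=\psi(x+k,z)+\psi(x-k,z)-2\psi(x,z)$. If $x\pm k\in\Omega$, then*

$$\|J_{x+k}z-J_xz\|^2\le2\sigma(x,k,z). \tag{2.2}$$

*Consequently, with $e_1,\dots,e_n$ the standard basis and $x\pm\sqrt n\,he_i\in\Omega$ for all $i$,*

$$\Delta_Z(x,h)^2\le2\max_i\,\sup_{z\in Z}\sigma(x,\sqrt n\,he_i,z). \tag{2.3}$$

PROOF. Let $y=J_xz$, $y_\pm=J_{x\pm k}z$ and $\bar y=(y_++y_-)/2$. Joint convexity, followed by strong convexity in the first argument, gives

$$\begin{aligned}\psi(x+k,z)+\psi(x-k,z)&\ge2\rho\phi(\bar y,x)+\|\bar y-z\|^2+\tfrac14\|y_+-y_-\|^2\\&\ge2\psi(x,z)+\|\bar y-y\|^2+\tfrac14\|y_+-y_-\|^2.\end{aligned}$$

The last two terms add up to $\frac12\|y_+-y\|^2+\frac12\|y_--y\|^2$, which proves (2.2). For (2.3), note that $\sigma$ is even and convex in $k$, and that the ball $\|k\|\le h$ lies in the convex hull of the points $\pm\sqrt n\,he_i$. $\square$

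DEFINITION 2.3. Let $\Gamma$ be a compact interval and $X$ a Hilbert space. A function $f:\Gamma\times X\to\mathbb R$ is *admissible* if it is convex and Lipschitz on bounded sets, and each $f(t,\cdot)-\frac12\|\cdot\|^2$ is concave. Let $T(p,z)$ be the largest maximizer of $pt-f(t,z)$ over $t\in\Gamma$. Given $h,\delta>0$, we call $(t,z)$ a *corner of slope $p$* if $t\pm h\in\Gamma$ and

$$\frac{f(t,z)-f(t-h,z)}h+\delta\le p\le\frac{f(t+h,z)-f(t,z)}h-\delta.$$

LEMMA 2.2. *Let $f$ be admissible.*

(i) *If $(t,z)$ is a corner of slope $p$, then for every $z'\in X$,*

$$|T(p,z')-t|\le2h+\frac{\|z'-z\|^2}{2\delta}. \tag{2.4}$$

(ii) *If $(t_a,z_a)$ are corners of the same slope and $t_{a+1}-t_a\ge8s$, where $s\ge h$, then $(z_a)$ is a $\sqrt{8\delta s}$-chain.*

PROOF. Put $g(t,z)=f(t,z)-pt$ and $t'=T(p,z')$, and suppose that $|t'-t|\ge2h$. Let $(\bar t,\bar z)$ be the midpoint of $(t,z)$ and $(t',z')$. Convexity in $t$ gives $g(\bar t,z)\ge g(t,z)+\frac\delta2|t-t'|$, and $g(\bar t,z')\ge g(t',z')$ by the choice of $t'$. On the other hand, admissibility gives

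$$g(t,z)+g(t',z')\ge2g(\bar t,\bar z)\ge g(\bar t,z)+g(\bar t,z')-\tfrac14\|z-z'\|^2.$$

Hence $2\delta|t-t'|\le\|z-z'\|^2$, which proves (i).

Applying (i) to two corners, with $z'=z_{a'}$ in both cases, gives $|t_a-t_{a'}|\le4h+\|z_a-z_{a'}\|^2/(2\delta)$. This implies (ii). $\square$

The next lemma and the planar case of Lemma 2.4 are finite versions of the phenomenon found in [1], and we claim no novelty for them. We give proofs because we need this local form.

LEMMA 2.3. *There is an absolute constant $c_0>0$ such that, for every $\varepsilon$-chain $z_1,\dots,z_N$ in $\mathbb R^2$ and every integer $k\ge1$,*

$$\Big|\bigcup_aB(z_a,2^k\varepsilon)\Big|\ge c_0k^2N\varepsilon^2.$$

PROOF. We may take $\varepsilon=1$. Let $\alpha_k$ be the infimum, over all $1$-chains, of the left side divided by $N$. Then $\alpha_k$ is nondecreasing and $\alpha_1\ge\pi/4$. We show that

$$\alpha_{2k}\ge k\sqrt{\alpha_k}/280. \tag{2.5}$$

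By induction, this gives $\alpha_k\ge1120^{-2}k^2$ when $k$ is a power of two, and the lemma follows by monotonicity.

Fix a $1$-chain and put

$$\ell(z)=\min_a\|z-z_a\|,\qquad\tau(z)=\min_a\{a+2\|z-z_a\|^2\}.$$

Since $|a-a'|\le2\|z-z_a\|^2+2\|z-z_{a'}\|^2$, we have

$$|\tau(z)-a|\le2\|z-z_a\|^2\quad\text{for all }a. \tag{2.6}$$

Suppose that $a$ attains the minimum defining $\tau(z)$, and put $\varrho=\|z-z_a\|$. Comparison with a nearest point of the chain gives $2\varrho^2\le2\ell^2+(\varrho+\ell)^2$, so $\varrho\le3\ell$. Hence $\|\nabla\tau\|\le12\ell$ almost everywhere.

Let $r=2^l$ with $k\le l<2k$. The indices in $Y_q=((q-1)r^2,qr^2]$ form a $1$-chain of length $N_q\le r^2$. Let $\eta$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$ and be affine in between. Put

$$\chi_q=\eta(\ell/r)\;\eta\big(\operatorname{dist}(\tau,Y_q)/(2r^2)\big).$$

By (2.6), $\chi_q=1$ on $B(z_a,r)$ for every index $a\in Y_q$. The planar Sobolev inequality $\|\chi_q\|_{L^2}\le\|\nabla\chi_q\|_{L^1}$ therefore gives

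$$N_q\le r\sqrt{N_q}\le r\alpha_k^{-1/2}\|\nabla\chi_q\|_{L^1}.$$

We have $\|\nabla\chi_q\|\le7\ell/r^2$. Moreover, $\nabla\chi_q$ vanishes almost everywhere outside the set where $\ell<2r$ and $\operatorname{dist}(\tau,Y_q)\le4r^2$. Each point belongs to at most ten of these sets, so

$$N\le70\,\alpha_k^{-1/2}\int_{\{\ell<2r\}}\frac\ell r\,dz.$$

Summing over the $k$ values of $l$ gives $kN\le280\,\alpha_k^{-1/2}|\{\ell<2^{2k}\}|$, which is (2.5). $\square$

LEMMA 2.4. *Let $D$ be a ball in $\mathbb R^d$. As $\varepsilon\to0$, with constants depending on $D$,*

$$\nu_D(\varepsilon)\asymp\begin{cases}\varepsilon^{-1},&d=1,\\ \varepsilon^{-2}\log^{-2}(1/\varepsilon),&d=2,\\ \varepsilon^{-2},&d\ge3.\end{cases}$$

PROOF. The case $d=1$ is clear. The upper bound for $d=2$ is Lemma 2.3 with $k=\lfloor\log_2(1/\varepsilon)\rfloor$. The upper bound for $d\ge3$ follows from $\varepsilon\sqrt{N-1}\le\operatorname{diam}D$.

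For the lower bound when $d=2$, take a bijection $v:\{0,1,2,3\}\to\{0,1\}^2$. For $a=\sum_{l<k}a_l4^l$ written in base $4$, put

$$z_a=\sum_{l<k}(l+2)2^lv(a_l).$$

Note that $\sum_{i<l}(i+2)2^i=l2^l$. If $l$ is the highest place at which $a$ and $a'$ differ, then $\|z_a-z_{a'}\|\ge2^{l+1}>\sqrt{|a-a'|}$. We obtain a $1$-chain of length $4^k$ in a square of side $k2^k$, and it remains to rescale.

For $d\ge3$, take an injection $v:\{0,\dots,15\}\to\{0,1,2\}^3$, write $a$ in base $16$ and put $z_a=\sum_{l<k}4^lv(a_l)$. The same argument gives a $\frac1{12}$-chain of length $16^k$ in a cube of side $4^k$. $\square$

## 3. Continuity results

In this section, we prove the bounds in the table. The main step is the following planar lemma.

LEMMA 3.1. *Let $f:\Gamma\times\mathbb R^2\to\mathbb R$ be admissible, let $Q$ be the closed disc of radius $1/2$ about the origin, and put*

$$S(t,h)=\max_{z\in Q}\{f(t+h,z)+f(t-h,z)-2f(t,z)\}.$$

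*Then $S(t,h)=o(h/\log(1/h))$ as $h\to0$, for almost every $t\in\Gamma$.*

PROOF. *Step 1. An energy and a measure.* Let $Q'$ be the disc of radius $2$ about the origin. Let the positive integer $L$ be a Lipschitz constant for all $f(\cdot,z)$, $z\in Q$. Put

$$G(p,z)=\max_{t\in\Gamma}\{pt-f(t,z)\}.$$

The function $G(\cdot,z)$ is convex, with derivative $T(p,z)$ almost everywhere. By admissibility, $G(p,\cdot)$ is concave and $G(p,\cdot)+\frac12\|\cdot\|^2$ is convex. Thus $G(p,\cdot)$ is $C^{1,1}$, with Hessian bounded independently of $p$.

For a dyadic interval $I\subset[-L,L]$ of length $\delta\le1$, with left and right halves $I^-$ and $I^+$, define

$$W_I(z)=\frac4\delta\Big(\int_{I^+}G(p,z)\,dp-\int_{I^-}G(p,z)\,dp\Big)=\delta\int_IT(p,z)\theta_I(p)\,dp. \tag{3.1}$$

Here $\theta_I$ is the symmetric tent function on $I$ with integral one, and the equality is an integration by parts. Put

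$$\mathcal E(\delta)=\delta\sum_{|I|=\delta}\int_{Q'}\|D^2W_I\|^2\,dz.$$

The matrix $\frac14\sqrt\delta\,D^2W_I(z)$ is a Haar coefficient of the bounded function $D_z^2G(\cdot,z)$. Bessel's inequality therefore gives

$$\sum_{j\ge0}\mathcal E(2^{-j})<\infty. \tag{3.2}$$

The function $T$ is Borel. Define a finite measure on $\mathbb R$ by

$$\Lambda(Y)=|\{(p,z)\in[-L,L]\times Q':T(p,z)\in Y\}|.$$

By the Hardy–Littlewood maximal inequality, the sets

$$\Gamma_M=\{t\in\Gamma:\Lambda([t-s,t+s])\le Ms\text{ for all }s>0\},\qquad M=1,2,\dots,$$

cover almost all of $\Gamma$.

*Step 2. The exceptional sets.* Fix positive integers $M$ and $\kappa$. Put $h_j=64^{-2^j}$, $\delta_j=2^{-j-\kappa}$ and

$$E_j=\{t\in\Gamma_M:t\pm h_j\in\Gamma,\ S(t,h_j)>4\delta_jh_j\}.$$

It suffices to prove that $\sum_j|E_j|<\infty$ for all $M$ and $\kappa$. Indeed, the Borel–Cantelli lemma then gives $2^jS(t,h_j)/h_j\to0$ almost everywhere. Since $S(t,h)/h$ is nondecreasing in $h$, and $\log(1/h)\le2^{j+1}\log64$ on $[h_{j+1},h_j]$, the lemma follows.

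Fix $j$, and write $E,h,\delta$ for $E_j,h_j,\delta_j$. For each $t\in E$, choose $z(t)\in Q$ attaining $S(t,h)$. The two difference quotients in Definition 2.3 lie in $[-L,L]$ and differ by more than $4\delta$. So there is a dyadic interval $I(t)\subset[-L,L]$ of length $\delta$ such that $(t,z(t))$ is a corner of every slope $p\in I(t)$. By (2.4) and (3.1),

$$|W_{I(t)}(z)-\delta t|\le2\delta h+\tfrac12\|z-z(t)\|^2,\qquad z\in\mathbb R^2. \tag{3.3}$$

For $Y\subset E$, let $F(Y,s)$ be $s$ times the largest cardinality of an $s$-separated subset of $Y$. This quantity is subadditive in $Y$. It also satisfies

$$|Y|\le2F(Y,s),\qquad F(Y,s)\le|\Gamma|+s,\qquad F(Y,s)\le2F(Y,s')\quad(s\le s').$$

Covering by intervals centered in a maximal separated subset of $E\subset\Gamma_M$ gives

$$\Lambda(E+[-s,s])\le2MF(E,s). \tag{3.4}$$

*Step 3. A comparison of two scales.* Suppose that $s\ge h$, that $k\ge1$ is an integer, that $64^k\delta s\le1$ and that $2^{-k}\le\theta\le1$. We claim that

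$$F(E,s)\le\frac C{(\delta k)^2}\Big(\theta^{-2}\mathcal E(\delta)+M\theta\,F(E,64^ks)\Big). \tag{3.5}$$

Throughout this step, $C$ denotes an absolute constant.

Put $r_0=2^k\sqrt{\delta s}$. Call $t\in E$ *rough* if

$$\int_{B(z(t),r)}\|D^2W_{I(t)}\|^2>\theta^2r^2\quad\text{for some }r\in[r_0,1], \tag{3.6}$$

and *flat* otherwise. Let $E_I'$ and $E_I''$ be the sets of rough and flat points with $I(t)=I$.

Take an $8s$-separated subset of $E_I'$, with one disc as in (3.6) for each of its points. By Vitali's lemma, there are disjoint discs $B_i$ among these, of radii $r_i$, whose triples contain all the points $z(t)$ in question. By Lemma 2.2(ii), the points $z(t)$ in one triple, ordered by $t$, form a $\sqrt{\delta s}$-chain. By Lemma 2.3, their number $N_i$ satisfies

$$c_0k^2N_i\delta s\le\pi(3r_i+r_0)^2\le16\pi\theta^{-2}\int_{B_i}\|D^2W_I\|^2.$$

Summing over $i$ and $I$, we get

$$\sum_IF(E_I',8s)\le\frac{C\mathcal E(\delta)}{(\delta k)^2\theta^2}. \tag{3.7}$$

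Now let $t\in E_I''$. For each $r\in[r_0,1]$, the Sobolev–Poincaré inequality in the plane gives an affine function $P_r$ with

$$\sup_{B(z(t),r)}|W_I-P_r|\le Cr\|D^2W_I\|_{L^2(B(z(t),r))}\le C\theta r^2.$$

Hence $\|\nabla P_r-\nabla P_{r/2}\|\le C\theta r$ when $r\ge2r_0$. When $r<2r_0$, (3.3) and $\delta h\le r_0^2$ give $\|\nabla P_r\|\le Cr_0$. Summing a geometric series, we obtain $\|\nabla P_r\|\le C(r_0+\theta r)$ for all $r\in[r_0,1]$.

For another $t'\in E_I''$, take $r=\max\{r_0,\|z(t)-z(t')\|\}$. Then

$$|W_I(z(t))-W_I(z(t'))|\le C(r_0r+\theta r^2).$$

Using (3.3) at both points, we find an absolute constant $C_1\ge1$ such that

$$\delta|t-t'|\le C_1\big(\theta\|z(t)-z(t')\|^2+r_0^2/\theta\big). \tag{3.8}$$

Put $s'=2C_1r_0^2/(\theta\delta)\ge s$, and take an $s'$-separated subset of $E_I''$ of largest cardinality $N_I$. By (3.8), the corresponding points $z(t)$, ordered by $t$, form an $(r_0/\theta)$-chain. Let $U_I$ be the union of the discs of radius $2^kr_0/\theta$ about them. This radius is at most $8^k\sqrt{\delta s}\le1$, so $U_I\subset Q'$. Lemma 2.3 gives

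$$c_0k^2N_I(r_0/\theta)^2\le|U_I|.$$

For $(p,z)\in I\times U_I$, inequality (2.4) puts $T(p,z)$ within $2h+64^ks/2\le64^ks$ of a point of $E$. The sets $I\times U_I$ are disjoint up to null sets, so (3.4) yields

$$\delta\sum_I|U_I|\le2MF(E,64^ks).$$

It follows that

$$\sum_IF(E_I'',s')=s'\sum_IN_I\le\frac{CM\theta}{(\delta k)^2}F(E,64^ks). \tag{3.9}$$

Together with the properties of $F$, (3.7) and (3.9) prove (3.5).

*Step 4. Iteration.* Let $l=\lfloor j/2\rfloor$. For $0\le i\le l$, put

$$s_i=64^{-2^{j-i}},\qquad k_i=2^{j-i-1},\qquad F_i=F(E,s_i).$$

Then $s_0=h$, and for $i<l$ we have $s_{i+1}=64^{k_i}s_i$ and $\delta k_i=2^{-\kappa-i-1}$. Thus (3.5) gives

$$F_i\le C_24^i\big(\theta^{-2}\mathcal E(\delta)+\theta F_{i+1}\big),\qquad2^{-k_i}\le\theta\le1,$$

where $C_2\ge1$ depends only on $M$ and $\kappa$. Since $k_i\ge2^{j/2-1}$, for large $j$ we may take $\theta=2^{-7}4^{-i}/C_2$ for every $i<l$. This gives

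$$F_i\le2^{14}C_2^3\,64^i\,\mathcal E(\delta)+2^{-7}F_{i+1}.$$

Iterating, we obtain

$$\tfrac12|E_j|\le F_0\le2^{15}C_2^3\,\mathcal E(\delta_j)+2^{-7\lfloor j/2\rfloor}(|\Gamma|+1).$$

By (3.2), the right side is summable in $j$. $\square$

THEOREM 3.1. *Let $\phi:H\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and jointly convex. Let $\rho>0$, and let $Z\subset H$ be nonempty and bounded.*

(i) *At every $x\in\Omega$, $\Delta_Z(x,h)=O(\sqrt h)$.*

(ii) *If $Z$ lies in an affine subspace of dimension $d\in\{1,2\}$, then for almost every $x\in\Omega$,*

$$\Delta_Z(x,h)=o(\omega_d(h))\qquad(h\to0).$$

*In particular, if $H=\mathbb R^m$ with $m\in\{1,2\}$, then (ii) holds with $d=m$ for all bounded $Z$, outside a single null set.*

PROOF. Part (i) follows from (2.3) and the Lipschitz continuity of $\psi$.

Let $d=2$. By a finite covering, we may assume that $Z$ is a disc of radius $1/2$. The restriction of $\psi$ to the product of a compact segment in $\Omega$ with the plane of $Z$ is admissible. For each $i$, consider the set of $x$ at which

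$$\max_{z\in Z}\sigma(x,he_i,z)\ne o(h/\log(1/h)).$$

It is Borel, since the maximum is continuous in $(x,h)$. By Lemma 3.1 it meets every line parallel to $e_i$ in a null set, so it is null by Fubini's theorem. Now apply (2.3).

Let $d=1$. We may assume that $Z$ is a compact segment in the relative interior of a longer segment $Z'$. The function $V(x)=\int_{Z'}\psi(x,z)\,dz$ is convex. By (2.2) and Alexandrov's theorem on second derivatives of convex functions [7], at almost every $x$,

$$\int_{Z'}\|J_{x+k}z-J_xz\|^2dz\le2\big(V(x+k)+V(x-k)-2V(x)\big)=O(\|k\|^2).$$

Stepanov's theorem says that a mapping is differentiable at almost every point where it is pointwise Lipschitz. It holds for mappings from $\mathbb R^n$ into a Hilbert space, by the usual proof through the theorems of Kirszbraun and Rademacher. So for almost every $x$ there are $v_1,\dots,v_n\in L^2(Z';H)$ with

$$J_{x+k}-J_x=\sum_ik_iv_i+o(\|k\|)\quad\text{in }L^2(Z';H).$$

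Put $\varepsilon=\max_{z\in Z}\|J_{x+k}z-J_xz\|$, which tends to zero with $k$ by (i). The difference of the two resolvents is $2$-Lipschitz. Its norm is therefore at least $\varepsilon/2$ on a segment $Y_k\subset Z'$ of length $\varepsilon/2$. Hence

$$\varepsilon^3/8\le2\|k\|^2\sum_i\int_{Y_k}\|v_i\|^2+o(\|k\|^2)=o(\|k\|^2).$$

This proves (ii). For the last assertion, apply (ii) to the balls of integer radius. $\square$

THEOREM 3.2. *Let $m\in\{2,3\}$, and let $\phi$ be the indicator function of a nonempty closed convex subset of $\mathbb R^m\times\mathbb R^n$. Then for almost every $x\in\Omega$ and every nonempty bounded $Z$,*

$$\Delta_Z(x,h)=o(\omega_{m-1}(h)).$$

PROOF. Here $J_x$ is the projection onto the section $K(x)$. It is enough to treat the cubes $Z=[-R,R]^m$ with $R$ an integer. We show that $\Delta_Z=\Delta_{\partial Z}$, using a familiar monotonicity along rays (compare [8]). Theorem 3.1 then applies to each face of the cube.

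Let $z\in Z$ and $J_xz\ne J_{x'}z$. Exchanging $x$ and $x'$ if necessary, we may assume that $y=J_xz\ne z$. Put $z_\lambda=y+\lambda(z-y)$ for $\lambda\ge1$, so that $J_xz_\lambda=y$. The vector $w_\lambda=J_{x'}z_\lambda-y$ minimizes

$$\frac1{2\lambda}\|w\|^2-\langle z-y,w\rangle\quad\text{over }w\in K(x')-y.$$

Adding the minimality inequalities for two values of $\lambda$ shows that $\|w_\lambda\|$ is nondecreasing. Since $z_\lambda\in\partial Z$ for some $\lambda\ge1$, the claim follows. $\square$

In the projection case with $m=1$, each endpoint of $K(x)$ is either identically infinite on $\Omega$ or a finite convex or concave function. This gives the entry $O(h)$ in the table.

COROLLARY 3.1. *Let $H=\mathbb R^m$, let $A$ be strongly monotone and Lipschitz continuous, and let $y(x,b)$ solve (2.1). If $m\in\{1,2\}$, then for almost every $x\in\Omega$ and every $R>0$,*

$$\sup\{\|y(x',b)-y(x,b)\|:\|b\|\le R,\ \|x'-x\|\le h\}=o(\omega_m(h)).$$

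*In the projection case with $m\in\{2,3\}$, this holds with $\omega_{m-1}$ in place of $\omega_m$.*

PROOF. Choose $\rho$ so that $I-\rho A$ has Lipschitz constant $\theta<1$. As in [16, Lemma 2.1], problem (2.1) is equivalent to $y=J_x(y-\rho Ay+\rho b)$. So it has a unique solution, which is Lipschitz in $b$. The set

$$Z=\{(I-\rho A)y(x,b)+\rho b:\|b\|\le R\}$$

is bounded, and subtracting the two fixed point equations bounds the supremum by $\Delta_Z(x,h)/(1-\theta)$. $\square$

## 4. Sharpness results

In this section, we construct functions that attain the preceding bounds. We take $\rho=1$, since other values are obtained by dividing $\phi$ by $\rho$. We first work with a scalar parameter $t$.

DEFINITION 4.1. A *site* is a quadruple $(y_a,t_a,\varepsilon_a,h_a)$ with $y_a\in H$, $t_a\in[0,1]$ and $0<h_a\le\varepsilon_a\le\sqrt{h_a}$. We put $\delta_a=\varepsilon_a^2/h_a\in[h_a,1]$ and call $[t_a-h_a,t_a+h_a]$ the *interval* of the site. A family of sites is *separated* if the points $y_a$ form a bounded set and, for $a\ne a'$,

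$$\|y_a-y_{a'}\|^2+|t_a-t_{a'}|^2\ge36\max\{\delta_a,\delta_{a'}\}\max\{|t_a-t_{a'}|,h_a,h_{a'}\}. \tag{4.1}$$

LEMMA 4.1. *For every nonempty separated family of sites, there is a Lipschitz convex function $\phi:H\times\mathbb R\to\mathbb R$ with the following properties. It is $2$-Lipschitz in $t$, and $\Delta_Z(t,h_a)\ge\varepsilon_a$ whenever $2y_a\in Z$ and $t$ lies in the interval of the site $a$.*

PROOF. Fix a unit vector $w\in H$, and write $\xi=(y,t)$ and $\xi_a=(y_a,t_a)$. Put

$$\phi_a(\xi)=\tfrac12\|\xi\|^2-\tfrac12\|\xi-\xi_a\|^2+\big|\varepsilon_a\langle w,y-y_a\rangle-\delta_a(t-t_a)\big|,\qquad\phi=\sup_a\phi_a.$$

Each $\phi_a$ is the maximum of two affine functions. Their coefficients are uniformly bounded, and their slopes in $t$ have absolute value at most $2$. So $\phi$ has the stated convexity and Lipschitz properties.

Let $\xi=\xi_a+s(\varepsilon_aw,h_a)$ with $|s|\le1$. The absolute value in $\phi_a$ vanishes at $\xi$. For $a'\ne a$, put $D=\|\xi_a-\xi_{a'}\|$. Expanding the squares gives

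$$\phi_{a'}(\xi)-\phi_a(\xi)\le\varepsilon_{a'}(D+\varepsilon_a)+\delta_{a'}(|t_a-t_{a'}|+h_a)+\tfrac32\varepsilon_aD-\tfrac12D^2.$$

By (4.1), $\varepsilon_a,\varepsilon_{a'}\le D/6$, and the second term is at most $2D^2/36$. The right side is thus at most $(7+2+9-18)D^2/36=0$.

Hence $\phi(\xi)=\phi_a(\xi)$. The vector $y_a-s\varepsilon_aw$ is a subgradient of $\phi_a$ in the first argument at $\xi$, and so it is also one of $\phi$. This means that

$$J_{t_a+sh_a}(2y_a)=y_a+s\varepsilon_aw,\qquad|s|\le1.$$

For every such $s$, one of $s\pm1$ also lies in $[-1,1]$, and the conclusion follows. $\square$

LEMMA 4.2. *Let $0<h\le\varepsilon\le\sqrt h$, let $y_0,\dots,y_{N-1}$ be a $6\varepsilon$-chain, and let $P\ge\max\{N,72\varepsilon^2/h^2\}$ be an integer. For each integer $a\in[0,1/h]$ whose remainder $i$ modulo $P$ is less than $N$, take the site $(y_i,ah,\varepsilon,h)$. These sites are separated. Their intervals cover a subset of $[0,1]$ of measure at least $N/P$, and they cover all of $[0,1]$ if $P=N$.*

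PROOF. For $a\ne a'$, the right side of (4.1) is $36\varepsilon^2|a-a'|$. If $|a-a'|\le P/2$, the remainders differ by at least $|a-a'|$, and the first term on the left suffices. Otherwise $|a-a'|>36\varepsilon^2/h^2$, and the second term suffices. Within $[0,1]$, the intervals cover the initial part, of length $Nh$, of each period of length $Ph$. $\square$

THEOREM 4.1. *Let $Z$ be any nonempty bounded subset of $H$, and let $0<h\le\varepsilon\le\sqrt h$. Let $\mathcal C$ be the class of continuous convex functions $\phi:H\times\mathbb R\to\mathbb R$ that are $2$-Lipschitz in the second argument. Then, up to absolute constant factors,*

$$\sup_{\phi\in\mathcal C}\big|\{t\in[0,1]:\Delta_Z(t,h)\ge\varepsilon\}\big|\asymp\min\Big\{1,\ \frac{h^2}{\varepsilon^2}\,\nu_Z(\varepsilon)\Big\}.$$

PROOF. For the upper bound, apply Definition 2.3 to $\psi$ on $[-1,2]\times H$, with $\delta=\varepsilon^2/(8h)$. If $\Delta_Z(t,h)\ge\varepsilon$, then (2.3) gives $z\in Z$ with $\sigma(t,h,z)>3\delta h$. So $(t,z)$ is a corner of some slope $p\in\delta\mathbb Z$.

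Since $\psi(\cdot,z)$ is $2$-Lipschitz, we have $|p|\le2-\delta$, which leaves at most $4/\delta$ slopes. By Lemma 2.2(ii), an $8h$-separated set of points $t$ with a given slope has at most $\nu_Z(\varepsilon)$ elements. The measure in question is therefore at most

$$(4/\delta)\cdot16h\,\nu_Z(\varepsilon)=512\,h^2\varepsilon^{-2}\nu_Z(\varepsilon).$$

For the lower bound, take every $144$th term of a longest $\varepsilon$-chain in $Z$. This gives a $12\varepsilon$-chain of length $N\ge\nu_Z(\varepsilon)/144$. Multiply its points by $1/2$ and apply Lemmas 4.2 and 4.1 with $P=\max\{N,\lceil72\varepsilon^2/h^2\rceil\}$. The resulting measure is at least

$$N/P\ge\min\{1,Nh^2/(73\varepsilon^2)\}.\qquad\square$$

THEOREM 4.2. *Let $n\ge1$, and let $Z$ be the closed ball of radius $3$ about the origin of $H=\mathbb R^m$.*

(i) *If $m\in\{1,2\}$ and $\omega$ is a positive function with $\omega(h)=o(\omega_m(h))$, then there is a Lipschitz convex function $\phi$ on $\mathbb R^m\times\mathbb R^n$ such that*

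$$\limsup_{h\to0}\frac{\Delta_Z(x,h)}{\omega(h)}=\infty\quad\text{for every }x\in[0,1]^n.$$

(ii) *If $m\ge3$, then there is a Lipschitz convex function $\phi$ on $\mathbb R^m\times\mathbb R^n$ such that*

$$\Delta_Z(x,h)\ge\sqrt h/288\quad\text{for every }x\in[0,1]^n\text{ and }0<h\le16^{-4}.$$

PROOF. We let $\phi$ depend on $x$ only through $t=x_1$.

(i) Choose balls $D_j$ in the unit ball such that $\eta_j=\operatorname{dist}(D_j,\bigcup_{i\ne j}D_i)>0$ for every $j$. By Lemma 2.4, there is $c_j>0$ such that, for all sufficiently small $h$, the number $\varepsilon=c_j\omega_m(h)$ satisfies

$$h\le\varepsilon\le\sqrt h,\qquad\varepsilon^2/h\le\eta_j/36,\qquad\nu_{D_j}(6\varepsilon)\ge72\varepsilon^2/h^2.$$

Choose such an $h=h_j<1/j$ so small that also $\varepsilon_j=c_j\omega_m(h_j)\ge j\,\omega(h_j)$. Lemma 4.2, with $P=N$, gives a separated family of sites with points in $D_j$ whose intervals cover $[0,1]$.

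The union of these families is separated. Indeed, take two sites from different families, with $\delta=\max\{\delta_a,\delta_{a'}\}$ and $\tau=|t_a-t_{a'}|$. The left side of (4.1) is at least

$$(36\delta)^2+\tau^2\ge36\delta\max\{\tau,\delta\},$$

and $h_a,h_{a'}\le\delta$. Lemma 4.1 now gives $\Delta_Z(t,h_j)\ge j\,\omega(h_j)$ for all $j$ and all $t\in[0,1]$.

(ii) Fix an injection $v:\{0,\dots,16\}\to\{0,1,2\}^3\subset\mathbb R^m$. For every word $a=(a_1,\dots,a_l)$ of length $l\ge4$ in the letters $0,\dots,15$, take the site

$$y_a=\sum_{i\le l}4^{-i}v(a_i)+4^{-l-1}v(16),\qquad t_a=\sum_{i\le l}16^{-i}a_i,\qquad\varepsilon_a=\frac{4^{-l}}{72},\qquad h_a=16^{-l}.$$

Then $\delta_a=72^{-2}$ and $2y_a\in Z$.

Suppose that the longest common initial segment of two distinct words $a,a'$ has length $q$. Then $|t_a-t_{a'}|$, $h_a$ and $h_{a'}$ are at most $16^{-q}$. The expansions of $y_a$ and $y_{a'}$ first differ in place $q+1$, so

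$$\|y_a-y_{a'}\|\ge4^{-q-1}-2\sum_{i\ge q+2}4^{-i}=4^{-q}/12.$$

Thus (4.1) holds. For each $l$, the intervals of the words of length $l$ cover $[0,1]$. Choosing $l$ with $16^{-l}\le h<16^{1-l}$, we obtain from Lemma 4.1 that $\Delta_Z(t,h)\ge4^{-l}/72\ge\sqrt h/288$. $\square$

THEOREM 4.3. *The conclusions of Theorem 4.2 hold in the projection case one dimension higher, for a suitable bounded set $Z$. More precisely, (i) holds for $m\in\{2,3\}$ and $\omega=o(\omega_{m-1})$, and (ii) holds for $m\ge4$ with another positive constant in place of $1/288$. The moving set can be chosen with closed convex graph and Lipschitz continuous in the Hausdorff metric.*

PROOF. Let $\phi$ be the function on $\mathbb R^{m-1}\times\mathbb R^n$ given by Theorem 4.2, with Lipschitz constant $L$, resolvents $J_x$ and test ball $Z_0$. Put

$$K(x)=\{(y,r)\in\mathbb R^m:r\ge\phi(y,x)\}.$$

Then $K$ has closed convex graph and is Lipschitz in the Hausdorff metric.

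For $z\in Z_0$ and $x\in[0,1]^n$, let $y=J_xz$ and $\zeta=(z,\phi(y,x)-1)$. These points $\zeta$ form a bounded set $Z$. The projection of $\zeta$ onto $K(x)$ is $(y,\phi(y,x))$. Let $(y',r')$ be its projection onto $K(x')$, and let $D$ be the distance between the two projections.

Suppose that $D<1$. Then $\lambda=r'-\phi(y,x)+1$ is positive, and $|\lambda-1|\le D$. The vector $(z-y',-\lambda)$ is normal to $K(x')$ at $(y',r')$. So $z-y'=\lambda u$ for a subgradient $u$ of $\phi(\cdot,x')$ at $y'$. Hence $y'=J_{x'}(y'+u)$ and $\|y'+u-z\|\le LD$. By nonexpansiveness,

$$\|J_{x'}z-J_xz\|\le\|J_{x'}z-y'\|+\|y'-y\|\le(L+1)D.$$

The modulus of the projections on $Z$ is therefore at least $\min\{1,\Delta_{Z_0}(x,h)/(L+1)\}$, and Theorem 4.2 applies. $\square$

REMARK 4.1. For jointly convex data, Theorems 3.1(ii) and 3.2 improve the exponent $1/2$ of [2], [5], [13] at almost every parameter. Theorems 4.2 and 4.3 show that they do so in every dimension where an improvement is possible, and by the largest possible amount. Taking $A=I$ shows that Corollary 3.1 is optimal as well.

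REMARK 4.2. By Theorem 4.2(i), condition (1.1) can fail at every point of an interval, even when $H=\mathbb R$, $z$ is bounded and $\phi$ is Lipschitz and jointly convex. When (1.1) does hold, the size of $\mu$ matters: the constant $t$ in [16, Theorem 3.1] should contain the summand $\mu$ that arises in its proof. For example, take $H=\mathbb R$, $g=M=I$, $S=T=0$, $N(u,w,z)=u$ and $\phi(y,x)=\frac12(y-2x-1)^2$. The printed hypotheses hold with $\rho=\mu=1$, but the problem reduces to $-x=-x-1$ and has no solution. That theorem is not used above.
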